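Claude

*Autonomous unpublished manuscript*

MSC2020: 90C30, 90C53, 65F10

# THE WORST-CASE HALVING TIME OF HYBRID CONJUGATE GRADIENT METHODS WITH EXACT CONJUGACY ON QUADRATIC FUNCTIONS

Hafaidia, Guebbai, Al-Baali and Ghiat combine the Dai–Yuan and Hager–Zhang directions so that conjugacy and sufficient descent both hold after an inexact line search. We determine what this direction, used without safeguards, guarantees on each strictly convex quadratic function. The steps are arbitrary strong Wolfe steps with $\delta\le 2/5$ and tolerance $\sigma$. Let $\lambda_1<\dots<\lambda_q$ be the distinct eigenvalues of the Hessian, and let $T$ be the worst-case number of consecutive iterations needed to halve the objective error. For $q=2$, $T$ is bounded independently of the eigenvalues. For $q\ge3$, the order of $T$ is $\sqrt{\lambda_q/\lambda_1}+(\lambda_q-\lambda_2)/\lambda_1$ if $\sigma<\sigma_*$, and $\lambda_q/\lambda_1$ if $\sigma>\sigma_*$, where $\sigma_*=2+\sqrt5-2\sqrt{2+\sqrt5}\approx0.1197$. The upper and lower bounds match for every matrix, with constants that depend only on $\sigma$.

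*Keywords:* conjugate gradient methods, conjugacy condition, strong Wolfe conditions, lower bounds, eigenvalue clustering.

## Introduction

A conjugate gradient method for the problem $\min_{x\in\mathbb R^n}f(x)$ takes steps $x_{k+1}=x_k+\alpha_kd_k$, starting with $d_1=-g_1$, where $g_k=\nabla f(x_k)$. The steplength is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^\top d_k,\qquad |g_{k+1}^\top d_k|\le-\sigma g_k^\top d_k,\tag{0.1}$$

with $0<\delta<\sigma<1$. We assume throughout that $\delta\le2/5$.

Hafaidia, Guebbai, Al-Baali and Ghiat [1] take $d_{k+1}=\theta_kd_{k+1}^{DY}+\vartheta_kd_{k+1}^{HZ}$, a linear combination of the directions of Dai and Yuan [2] and Hager and Zhang [3]. They determine the two weights from the conjugacy and sufficient descent conditions

$$y_k^\top d_{k+1}=0,\qquad g_{k+1}^\top d_{k+1}=-c\|g_{k+1}\|^2,\tag{0.2}$$

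where $y_k=g_{k+1}-g_k$ and $c>0$. The result is a multiple of the Hestenes–Stiefel direction [4], and any other hybrid of two-term directions that imposes (0.2) gives the same vector. A lower bound for this direction therefore cannot be avoided by combining different formulas.

We ask how much (0.2) guarantees when

$$f(x)=\tfrac12x^\top Ax,\tag{0.3}$$

where $A$ is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_q$, $q\ge2$. Put $\kappa=\lambda_q/\lambda_1$. With exact line searches the method terminates in at most $q$ steps, and it benefits from clusters and isolated eigenvalues [5]. Steepest descent, in contrast, may need order $\kappa$ steps to halve $f$ [6].

Several earlier results concern departures from this ideal setting. Crowder and Wolfe [7] and Powell [8] showed that a wrong initial direction can reduce termination to linear convergence, even with exact searches. Lenard [9] gave conditions for linear convergence with inexact searches. Knyazev and Lashuk [10] proved that a variable preconditioner can slow conjugate gradients to the steepest descent rate. Their perturbation may rotate the gradient, whereas ours changes only the steplength. Das Gupta, Freund, Sun and Taylor [11] obtained worst-case bounds with exact searches over classes of nonquadratic functions. Ansari-Önnestam and Forsgren [12] showed that curvature information along one additional direction compensates for arbitrary steplengths on quadratics. None of these results gives the worst-case order under (0.1) for an individual matrix.

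Let $T(A,\sigma)$ be the worst-case halving time, defined in Section 1, and let

$$\sigma_*=2+\sqrt5-2\sqrt{2+\sqrt5}=0.1197\ldots$$

We prove that, up to factors depending only on $\sigma$,

$$T(A,\sigma)\asymp\begin{cases}1,&q=2,\\[2pt] \sqrt\kappa+(\lambda_q-\lambda_2)/\lambda_1,&q\ge3,\ \sigma<\sigma_*,\\[2pt] \kappa,&q\ge3,\ \sigma>\sigma_*.\end{cases}\tag{0.4}$$

The two tolerances tested in [1], $0.1$ and $0.9$, lie on opposite sides of $\sigma_*$. Our results concern the direction (1.21) of [1]. The final algorithm of that paper sometimes replaces it by the HZ direction, and we do not analyse that safeguard.

Section 1 describes the method geometrically. Section 2 proves the upper bounds in (0.4), and Section 3 constructs runs that attain them. Section 4 gives examples and open questions.

## § 1. The hybrid algorithm on quadratic functions

For $d_{k+1}=-\eta_kg_{k+1}+\beta_kd_k$, the conditions (0.2) form a linear system in $\eta_k$ and $\beta_k$. If

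$$\Delta_k=\|g_{k+1}\|^2d_k^\top y_k-(d_k^\top g_{k+1})(y_k^\top g_{k+1})$$

is nonzero, its solution is

$$d_{k+1}=\frac{c\|g_{k+1}\|^2}{\Delta_k}\Big(-(d_k^\top y_k)\,g_{k+1}+(y_k^\top g_{k+1})\,d_k\Big).\tag{1.1}$$

If $\Delta_k=0$ and $g_{k+1}\ne0$, there is no solution. We therefore study the following iteration.

**Algorithm 1.**

Step 1. Choose $x_1\neq0$, and put $d_1=-g_1$ and $k=1$.
Step 2. Choose any $\alpha_k>0$ satisfying (0.1), and put $x_{k+1}=x_k+\alpha_kd_k$.
Step 3. If $\Delta_k=0$, stop. Otherwise compute $d_{k+1}$ by (1.1), increase $k$ by one and return to Step 2.

A *run* is any sequence generated in this way. The *halving time* $T(A,\sigma)$ is the least $N\ge1$ such that $f(x_{k+N})\le\frac12f(x_k)$ whenever $x_k$ and $x_{k+N}$ belong to a run.

Multiplying $A$ by a positive number does not change the runs, so we normalize

$$\lambda_q=1,\qquad\lambda_1=\mu=1/\kappa,\qquad\lambda_2=1-\rho .$$

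Thus $\rho\kappa=(\lambda_q-\lambda_2)/\lambda_1$. From now on, orthogonality and length refer to $\langle x,y\rangle=x^\top Ay$ and $|x|^2=\langle x,x\rangle=2f(x)$. The matrix $A$ is self-adjoint for this inner product.

Let $w_k$ be any nonzero multiple of $d_k$. Since $y_k=\alpha_kAd_k$, formula (1.1) says that

$$w_{k+1}\ \text{is a multiple of the component of }Ax_{k+1}\text{ orthogonal to }w_k.\tag{1.2}$$

The condition $\Delta_k\ne0$ says that this component is not orthogonal to $x_{k+1}$. Put $t_k=\langle x_{k+1},w_k\rangle/\langle x_k,w_k\rangle$ and $r_k=\langle x_k,w_k\rangle/|w_k|$. Then

$$x_{k+1}=x_k-(1-t_k)r_k\frac{w_k}{|w_k|},\qquad |x_k|^2-|x_{k+1}|^2=(1-t_k^2)r_k^2.\tag{1.3}$$

The conditions (0.1) become $1+t_k\ge2\delta$ and $|t_k|\le\sigma$. In particular, every step with $|t_k|\le\bar\sigma:=\min(\sigma,1/5)$ is admissible. Every run stays in the span of $x_1,Ax_1,A^2x_1,\dots$, which meets each eigenspace in at most a line.

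**Lemma 1.** *If $q=2$, then $f(x_{k+2})\le\sigma^2f(x_k)$. For every $q$,*

$$\langle x_{k+1},Ax_{k+1}\rangle\le r_k^2+r_{k+1}^2,\qquad T(A,\sigma)\le2\Big\lceil\frac{\kappa}{1-\sigma^2}\Big\rceil.\tag{1.4}$$

P r o o f. If $q=2$, the run lies in a plane with orthogonal basis $w_k,w_{k+1}$. The two steps multiply the two coordinates of $x_k$ by $t_k$ and $t_{k+1}$, which proves the first claim.

In general, $Ax_{k+1}$ lies in the span of $w_k$ and $w_{k+1}$. The projection of $x_{k+1}$ onto this span has squared length $t_k^2r_k^2+r_{k+1}^2$. The Cauchy–Schwarz inequality and the bound $|Ax|^2\le\langle x,Ax\rangle$ give the first inequality in (1.4). With (1.3), it yields $|x_k|^2-|x_{k+2}|^2\ge(1-\sigma^2)\mu|x_{k+2}|^2$, which gives the second. □

## § 2. Convergence rate result

The number $\sigma_*$ is the root in $(0,1)$ of $2\sqrt\sigma(1+\sigma)=(1-\sigma)^2$. Hence

$$\sigma<\sigma_*\iff\frac{2\sqrt\sigma}{1-\sigma}<\frac{1-\sigma}{1+\sigma}.\tag{2.1}$$

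We first explain informally where the two sides come from. When $\rho$ is small and progress is slow, the iteration is close to the scalar system

$$X_{k+1}=(1-t_{k+1})I_kX_k-t_{k+1}X_{k-1},\qquad I_k=I_{k-1}+\frac{\mu}{X_kX_{k-1}}.$$

The line search can keep $X_k$ from decaying only if $I_k$ is at least the right side of (2.1). To reduce $I_k$ it must change the sign of $X_k$, and it can force a sign change only if $I_k$ is below the left side. For $\sigma<\sigma_*$ these requirements are incompatible. The next lemma makes this precise in any dimension.

**Lemma 2.** *Let $\sigma<\sigma_*$. There are $\varepsilon\in(0,1)$ and an integer $\ell_0$, depending only on $\sigma$, such that every run satisfies*

$$|x_{k+\ell}|^2\le(1-\varepsilon\mu\ell^2)|x_k|^2\quad\text{whenever}\quad\ell_0\le\ell\le\varepsilon\min(1/\rho,\sqrt\kappa).$$

P r o o f. The constants $C$ and those in $O(\cdot)$ depend only on $\sigma$. We choose $\varepsilon$ small first, and then $\ell_0$ large.

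Relabel the iterates as $x_0,\dots,x_\ell$ and scale them so that $|x_0|=1$. Suppose that $|x_\ell|^2>1-D$, where $D=\varepsilon\mu\ell^2\le\varepsilon^3$.

*Reduction to scalar recurrences.* The run lies in $\mathbb Re\oplus H$, where $e$ is a unit eigenvector for $\mu$ and $H$ is the sum of the other eigenspaces. The restriction $B$ of $A$ to $H$ has its spectrum in $[1-\rho,1]$. Write $x_k=z_ke+u_k$ with $u_k\in H$.

By (1.3) and (1.4), the sums of $r_k^2$ and of $|u_k|^2$ over $1\le k\le\ell-1$ are $O(D)$. The steps have length $O(\sqrt D)$, so after choosing the sign of $e$ we have $z_k=1+O(D)$. Moreover,

$$|z_k\langle e,w_k\rangle|\le(|r_k|+|u_k|)\,|w_k|.$$

We may therefore scale the directions, up to sign, so that

$$w_k=-Q_ke+v_k,\qquad v_k\in H,\quad|v_k|=1,\qquad\sum_{k=1}^{\ell-1}Q_k^2\le CD.\tag{2.2}$$

For $1\le k\le\ell-2$, use (1.2) to write

$$Ax_{k+1}=X_kw_k-Y_kw_{k+1},\qquad Y_k\ne0,$$

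and put $M_k=\max(|X_k|,|Y_k|)$. Then $M_k^2\le CD$ and $|u_{k+1}|\le CM_k$. The component along $e$ gives

$$Q_{k+1}Y_k=\mu z_{k+1}+Q_kX_k.\tag{2.3}$$

For $k\ge2$, write $x_{k+1}=x_k+s_kw_k$. Splitting $x_k=Ax_k+(x_k-Ax_k)$, we find

$$\langle x_k,w_k\rangle=-Y_{k-1}(1+Q_k^2)-(1-\mu)z_kQ_k+O(\rho|u_k|).$$

Hence

$$s_k=(1-t_k)(Q_k+Y_{k-1})+O(\varepsilon)(|Q_k|+M_{k-1}).$$

Let $\Lambda_k=\langle Aw_k,w_k\rangle/|w_k|^2$, which lies in $[1-\rho-Q_k^2,1]$. Resolving $Ax_{k+1}=Ax_k+s_kAw_k$ along $w_k$ and orthogonally to it gives

$$X_k=-Y_{k-1}+s_k\Lambda_k,\qquad-Y_kw_{k+1}=X_{k-1}w_{k-1}+s_k(A-\Lambda_k)w_k.$$

In the second equation take the components in $H$, and use $|(B-\Lambda_k)v_k|\le\rho+Q_k^2$. We obtain

$$X_k=(1-t_k)Q_k-t_kY_{k-1}+O(\varepsilon)(|Q_k|+M_{k-1}),\tag{2.4}$$

$$\big||Y_k|-|X_{k-1}|\big|\le C(\rho+Q_k^2)(|Q_k|+M_{k-1}).\tag{2.5}$$

Note also that $\sum_k(\rho+Q_k^2)\le C\varepsilon$.

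*The initial decay is short.* By (2.1), we can fix $I$ and $\bar R$, depending only on $\sigma$, with

$$\frac{2\sqrt\sigma}{1-\sigma}<\frac1{\bar R}<I<\frac{1-\sigma}{1+\sigma}.$$

As long as $|Q_k|<IM_{k-1}$, relations (2.4) and (2.5) give

$$|X_k|\le\big((1+\sigma)I+\sigma+O(\varepsilon)\big)M_{k-1},\qquad|Y_k|\le|X_{k-1}|+O(\varepsilon)M_{k-1}.$$

Since $(1+\sigma)I+\sigma<1$, two consecutive such indices $k,k+1$ give $M_{k+1}\le\lambda M_{k-1}$ with a fixed $\lambda<1$. By (2.3), they also give $\mu\le CM_{k-1}^2$. As $M_1^2\le C\mu\ell^2$, there is an index $m$ with

$$2\le m\le C\log\ell\le\ell/4,\qquad|Q_m|\ge IM_{m-1}>0.$$

*An invariant region.* Choose the sign of $w_m$ so that $Q_m>0$, and the signs of the later directions so that $Y_k>0$ for $k\ge m$. Put $R_k=Y_k/Q_k$. We claim that, for $m\le k\le\ell-2$,

$$Q_k>0,\qquad\frac{1-\sigma}2\le\frac{X_k}{Q_k}\le C,\qquad R_k\le\frac1I+C\varepsilon\le\bar R.\tag{2.6}$$

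For $k=m$ this follows from (2.4), (2.5) and the inequality $\sigma/I<(1-\sigma)/2$.

Suppose that (2.6) holds up to $k$. Then (2.3) gives $Q_{k+1}>0$ and

$$\frac{X_k}{Q_{k+1}}=\frac{R_k}{1+\mu z_{k+1}/(Q_kX_k)},\qquad\frac{Y_k}{Q_{k+1}}\le\frac{Y_k^2}{Q_kX_k}\le\frac{2\bar R^2}{1-\sigma}.$$

Thus $M_k\le CQ_{k+1}$. By (2.4), the ratio $X_{k+1}/Q_{k+1}$ is bounded above, and it is at least

$$1-\sigma-\frac{2\sigma\bar R^2}{1-\sigma}-O(\varepsilon)\ge\frac{1-\sigma}2,$$

because $4\sigma\bar R^2<(1-\sigma)^2$. By (2.5),

$$R_{k+1}\le\frac{R_k}{1+\mu/(CQ_k^2)}+C(\rho+Q_{k+1}^2).\tag{2.7}$$

The additive terms in (2.7) sum to $O(\varepsilon)$, which completes the induction.

*The contradiction.* For $k\ge\ell/2$, the Cauchy–Schwarz inequality and (2.2) give

$$\sum_{j=m}^{k-1}\frac{\mu}{Q_j^2}\ge\frac{\mu(\ell/4)^2}{CD}\ge\frac1{C\varepsilon}.$$

Iterating (2.7), we get $R_k\le C\varepsilon$ for all these $k$. Then (2.3) and (2.6) yield

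$$Q_{k+1}\ge X_k/R_k\ge2Q_k,\qquad Q_{k+1}^2\ge Q_{k+1}Y_k\ge\mu/2.$$

Therefore $Q_{\ell-1}^2\ge4^{\ell/2-3}\mu/2$. For large $\ell_0$, this contradicts $Q_{\ell-1}^2\le C\mu\ell^2$. □

**Theorem 1.** *If $\sigma<\sigma_*$, then every function (0.3), in any dimension, satisfies*

$$T(A,\sigma)\le C_\sigma\Big(\sqrt\kappa+\frac{\lambda_q-\lambda_2}{\lambda_1}\Big),$$

*where $C_\sigma$ depends only on $\sigma$.*

P r o o f. Let $\ell=\lfloor\varepsilon\min(1/\rho,\sqrt\kappa)\rfloor$. If $\ell\ge\ell_0$, Lemma 2 gives

$$T\le\ell\,\Big\lceil\frac1{\varepsilon\mu\ell^2}\Big\rceil\le4\varepsilon^{-2}\max(\rho\kappa,\sqrt\kappa).$$

Otherwise $\max(\rho\kappa,\sqrt\kappa)>\varepsilon\kappa/\ell_0$, and (1.4) applies. □

## § 3. Lower bounds

Let $q\ge3$. We work in the three-dimensional space $E=\mathbb Re\oplus H$ spanned by eigenvectors for $\lambda_1$, $\lambda_2$ and $\lambda_q$. The restriction $B$ of $A$ to the plane $H$ now has eigenvalues $1-\rho$ and $1$.

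A *state* is a pair $(w_k,x_{k+1})$. It determines the next direction through (1.2). We first show that slow progress from an arbitrary state also occurs in a run that starts with $d_1=-g_1$.

**Lemma 3.** *Suppose that, from some state $(w,x)$ in $E$, one can make $N$ steps (1.2), (1.3), with $r_k\ne0$ and $|t_k|\le\bar\sigma$, without halving $f$. Then $T(A,\sigma)>N$.*

P r o o f. With the $t_k$ held fixed, the hypothesis is an open condition on $(w,x)$, and it is invariant under scaling either vector. It suffices to show that, up to scaling, the states $(w_3,x_4)$ of runs are dense.

Let $w$ have nonzero components along all three eigenvectors. Orthonormalizing $w,Aw,A^2w$ gives a basis $p_3,p_2,p_1$, in this order, such that

$$Ap_1=m_1p_1+b_1p_2,\quad Ap_2=b_1p_1+m_2p_2+b_2p_3,\quad Ap_3=b_2p_2+m_3p_3,$$

with $b_1b_2\ne0$. The difference $m_3-m_1$ is a rational function of $w$. It is positive when $w$ is near the eigenvector for $\lambda_q$, since $p_1$ is orthogonal to $w$. Hence $m_1\ne m_3$ for a dense set of $w$, and we fix such a $w$.

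Start at $x_1=A^{-1}p_1=\sum\xi_ip_i$. The $\xi_i$ are proportional to $m_2m_3-b_2^2$, $-b_1m_3$ and $b_1b_2$, so none of them vanishes. Let $h=(h_1,h_2,h_3)$ be small. The first two directions are $p_1$ and $p_2$, and the choices $t_i=h_i/\xi_i$ for $i=1,2$ give $x_3=h_1p_1+h_2p_2+\xi_3p_3$. By (1.2),

$$w_3=p_3+\frac{m_1h_1+b_1h_2}{m_3\xi_3+b_2h_2}\,p_1.$$

Take $x_4=x_3-(\xi_3-h_3)w_3$. Then $t_3=O(\|h\|)$ and

$$x_4=\Big(\big(1-\tfrac{m_1}{m_3}\big)h_1-\tfrac{b_1}{m_3}h_2\Big)p_1+h_2p_2+h_3p_3+O(\|h\|^2).$$

The linear part is invertible in $h$. As $h\to0$ along a suitable ray, the steps are admissible, $w_3\to p_3$, and the direction of $x_4$ tends to any prescribed direction. □

Next we introduce coordinates suited to slow progress. Let $J$ be a rotation of $H$ through a right angle, and choose $\tau,\nu>0$ with $\tau\nu=\mu$. Write

$$w_k=-\sqrt\tau\,Q_ke+v_k,\qquad x_{k+1}=z_{k+1}(e+\sqrt\tau\,u),\qquad u=X_kv_k-Y_kJv_k,$$

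where $v_k\in H$ is a unit vector. In this section $X_k$ and $Y_k$ are thus coordinates of the point rather than of the gradient. Put

$$a_k=\langle Bv_k,v_k\rangle,\qquad a_k'=\langle BJv_k,Jv_k\rangle,\qquad b_k=-\langle Bv_k,Jv_k\rangle,$$

$$\xi_k=a_kX_k+b_kY_k,\qquad\zeta_k=b_kX_k+a_k'Y_k.$$

Then $Bu=\xi_kv_k-\zeta_kJv_k$.

**Lemma 4.** *Suppose that $\zeta_k\ne0$, and define $\tilde Q$ by*

$$(1+\tau Q_k^2)\,\zeta_k\tilde Q=\nu+Q_k\xi_k.\tag{3.1}$$

*Assume that $|Q_k|,|X_k|,|Y_k|,|\tilde Q|\le K$, that $|\tilde Q+Y_k|\ge1/K$, and that $\tau$ is small in terms of $K$. Then $r_{k+1}\ne0$, and*

$$Q_{k+1}=\tilde Q+O(\tau),\qquad v_{k+1}=Jv_k+O(\tau).$$

*Any value $X_{k+1}\in[-K,K]$ can be obtained by a choice of $t_{k+1}$, and then*

$$t_{k+1}=\frac{\tilde Q-X_{k+1}}{\tilde Q+Y_k}+O(\tau),\qquad Y_{k+1}=X_k+O(\tau),\qquad\frac{f(x_{k+2})}{f(x_{k+1})}=1+O(\tau).$$

*The constants depend only on $K$, and $Y_{k+1}$ depends continuously on $X_{k+1}$.*

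P r o o f. The vector $Ax_{k+1}$ is a multiple of $\sqrt\tau\,\nu e+Bu$. The orthogonal complement of $w_k$ has the orthogonal basis $Jv_k$ and $p=e+\sqrt\tau Q_kv_k$. The projection of $\sqrt\tau\,\nu e+Bu$ onto it is

$$-\zeta_kJv_k+\frac{\sqrt\tau(\nu+Q_k\xi_k)}{1+\tau Q_k^2}\,p=-\zeta_k\big(-\sqrt\tau\,\tilde Qe+Jv_k-\tau Q_k\tilde Qv_k\big).$$

This gives $Q_{k+1}$ and $v_{k+1}$. It follows that $u=-Y_kv_{k+1}-X_kJv_{k+1}+O(\tau)$ and

$$\langle x_{k+1},w_{k+1}\rangle=-z_{k+1}\sqrt\tau\,\big(\tilde Q+Y_k+O(\tau)\big)\ne0.$$

The step $x_{k+2}=x_{k+1}+z_{k+1}\sqrt\tau\,s\,w_{k+1}$ multiplies $z_{k+1}$ by $1-\tau sQ_{k+1}$, and replaces $u$ by $(u+sv_{k+1})/(1-\tau sQ_{k+1})$. The prescribed $X_{k+1}$ is obtained for

$$s=\frac{X_{k+1}-\langle u,v_{k+1}\rangle}{1+\tau X_{k+1}Q_{k+1}}=O(1).$$

The remaining claims follow from these formulas and $\langle x_{k+2},w_{k+1}\rangle=z_{k+2}\sqrt\tau(X_{k+1}-Q_{k+1})$. □

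The first lower bound holds for every tolerance, however small.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that every function (0.3) with $q\ge3$ satisfies*

$$T(A,\sigma)\ge c_0\Big(\sigma\sqrt\kappa+\sigma^2\,\frac{\lambda_q-\lambda_2}{\lambda_1}\Big).$$

P r o o f. All constants in this proof are absolute. Let $\varepsilon$ be a small absolute multiple of $\sigma$, and put

$$\nu=\varepsilon\rho+\sqrt\mu,\qquad\tau=\mu/\nu,\qquad N=\lfloor\varepsilon/\tau\rfloor.$$

We show that $T>N$. This suffices, since $\varepsilon/\tau=\varepsilon\sqrt\kappa+\varepsilon^2\rho\kappa$. We may assume that $N\ge1$.

If $\sqrt\mu\le\varepsilon\rho$, then $\nu\le2\varepsilon\rho$. Otherwise $\nu\le2\sqrt\mu$, and so $\nu N\le4\varepsilon$. In either case,

$$\nu\min(N,2/\rho)\le4\varepsilon,\qquad N\tau\le\varepsilon.\tag{3.2}$$

Start with $Q_0=X_0=Y_0=1$. Let $v_0$ bisect the eigendirections of $B$, choosing the bisector for which $b_0=\rho/2$. We construct $N$ steps inductively, keeping $Q_k,X_k,Y_k$ in $[1/2,2]$.

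By Lemma 4, $v_k=J^kv_0+O(\varepsilon)$ during these steps. Since $B$ differs from a multiple of the identity by $O(\rho)$, it follows that

$$a_k,\ a_k'=\bar a+O(\rho\varepsilon),\qquad b_k=(-1)^k\gamma\bar a+O(\rho\varepsilon),$$

where $\bar a=1-\rho/2$ and $\gamma=\rho/(2-\rho)\in[\rho/2,1)$. Put

$$\omega=\nu+\tau+\rho\varepsilon,\qquad\phi(s)=\frac{1+\gamma s}{s+\gamma}.$$

Suppose that $k$ is even, $X_k=1$ and $Q_k=1+O(\tau)$. Then $\zeta_k$ is bounded away from zero, and (3.1) gives

$$Q_{k+1}=\phi(Y_k)+O(\omega),\qquad Y_{k+1}=1+O(\tau).$$

We choose $X_{k+1}$ so that (3.1) holds at index $k+1$ with $\tilde Q=1$. After division by $\bar a$, this equation reads

$$1-\gamma X_{k+1}=Q_{k+1}(X_{k+1}-\gamma)+O(\omega).$$

By the intermediate value theorem, it has a solution $X_{k+1}=\phi(Q_{k+1})+O(\omega)$.

For this solution $\zeta_{k+1}\ne0$. Indeed, if $\zeta_{k+1}=0$, then (3.1) gives $\xi_{k+1}<0$, whereas $0<\langle Bu,u\rangle=X_{k+1}\xi_{k+1}$. Lemma 4 therefore applies again. It gives $Q_{k+2}=1+O(\tau)$, and we choose $X_{k+2}=1$. Over the two steps,

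$$Y_{k+2}=\phi(\phi(Y_k))+O(\omega).$$

A direct calculation shows that

$$\phi(s)-1=-\frac{(1-\gamma)(s-1)}{s+\gamma},\qquad\phi(\phi(s))-1=\frac{(1-\gamma)^2(s-1)}{1+\gamma^2+2\gamma s}.$$

Hence $|Y_{k+2}-1|\le(1-\gamma)|Y_k-1|+C\omega$. By (3.2), for even $k$,

$$|Y_k-1|\le C\omega\min(N,2/\rho)\le C\varepsilon.$$

Thus all of $Q_k,X_k,Y_k$ equal $1+O(\varepsilon)$, which closes the induction. Lemma 4 gives $|t_k|=O(\varepsilon)\le\bar\sigma$, and the total relative decrease of $f$ is $O(N\tau)=O(\varepsilon)<1/2$. Lemma 3 completes the proof. □

Above $\sigma_*$, the line search can also remove the benefit of a tight cluster.

**Theorem 3.** *If $\sigma>\sigma_*$, there is $c_\sigma>0$, depending only on $\sigma$, such that every function (0.3) with $q\ge3$ satisfies $T(A,\sigma)\ge c_\sigma\kappa$.*

P r o o f. Constants now depend only on $\sigma$. By Theorem 2 and the bound $T\ge1$, we may assume that $\rho$ and $\mu$ are smaller than any given constant. Fix $s\in(\sigma_*,\bar\sigma)$. By (2.1), we can choose $I$ with

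$$\frac{1-s}{1+s}<I<\frac{2\sqrt s}{1-s}.$$

*A periodic reference sequence.* Consider the recurrence

$$V_{k+1}=(1-t)IV_k-tV_{k-1},\qquad V_0=0,\quad V_1=1,$$

where $t$ is chosen at each step with $|t|<\bar\sigma$.

First use $t=-s$ for many steps. Since $(1+s)I+s>1$, the terms grow without bound. The ratios $y=V_k/V_{k-1}$, $k\ge2$, stay in a fixed compact subinterval of $(0,\infty)$.

Next use $t=s$ for as long as $Iy/(1+Iy)\ge\bar\sigma$. The new ratio $y_+=(1-s)I-s/y$ satisfies

$$I(1-s/\bar\sigma)\le y_+\le y-\big(2\sqrt s-(1-s)I\big).$$

This phase therefore ends after a bounded number of steps, and it changes $V_k$ by a bounded factor.

Now the choice $t=Iy/(1+Iy)<\bar\sigma$ produces a zero term, say $V_L=0$. If the first phase was long enough, then $V_{L-1}>1/\bar\sigma$, and the choice $t=-1/V_{L-1}$ gives $V_{L+1}=1$. Extending the sequence with period $L$, we have for all $k$

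$$IV_k+V_{k-1}>0,\qquad\Big|\frac{IV_k-V_{k+1}}{IV_k+V_{k-1}}\Big|<\bar\sigma.\tag{3.3}$$

Replace each zero term by $h$ or $-h$, with the signs still to be chosen. For small $h>0$, the inequalities (3.3) remain true. The sum over one period becomes

$$\Sigma_\pm=\sum_{k=2}^{L+1}\frac1{V_kV_{k-1}}=\Sigma_0\pm\frac1h\Big(1+\frac1{V_{L-1}}\Big),$$

where $\Sigma_0$ does not depend on $h$ and the sign is that of $V_L$. Fix $h$ so small that also $\Sigma_-<0<\Sigma_+$.

*Following the reference sequence.* Let $\nu$ be a small constant and $\tau=\mu/\nu$. Start with any $v_1$ and with $Y_1=V_0=h$, $X_1=V_1$, $Q_1=IV_0$. Use Lemma 4 to impose $X_k=V_k$ at every step.

For every $v_k$ we have $a_k,a_k'=1+O(\rho)$ and $b_k=O(\rho)$. Hence $\zeta_k=V_{k-1}+O(\rho+\tau)\ne0$. Put $I_k=Q_{k+1}/V_k$, so that $I_0=I$. As long as the $I_k$ stay near $I$, equation (3.1) gives

$$I_k=I_{k-1}+\frac{\nu}{V_kV_{k-1}}+O(\rho+\tau),$$

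with a constant independent of $\nu$.

At each index $k\equiv1\pmod L$, choose $-h$ for the next replaced zero if $I_k>I$, and $h$ otherwise. Over the following period, $I_k$ changes by $\nu\Sigma_\pm+O(\rho+\tau)$. If $\rho+\tau$ is small compared with $\nu$, this change has size $O(\nu)$ and is directed towards $I$. Therefore $|I_k-I|\le C\nu$ for all $k$.

Fix $\nu$ so small that (3.3) holds, with a fixed margin, when $I$ is replaced by any such $I_k$. For small $\rho$ and $\mu$, Lemma 4 then applies at every step and gives $|t_k|<\bar\sigma$. Each step reduces $f$ by a fraction $O(\tau)=O(1/\kappa)$. Thus $f$ is not halved in $\lfloor c_\sigma\kappa\rfloor$ steps, and Lemma 3 applies. □

## § 4. Conclusion

Lemma 1 and Theorems 1–3 prove (0.4). The table shows the order of the halving time for some spectra as $\kappa\to\infty$.

| Distinct eigenvalues | $\sigma<\sigma_*$ | $\sigma>\sigma_*$ |
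|---|---|---|
| $1,\ \kappa$ | $1$ | $1$ |
| $1,\ \kappa-1,\ \kappa$ | $\sqrt\kappa$ | $\kappa$ |
| $1,\ \kappa-\kappa^a,\ \kappa$, where $\frac12\le a<1$ | $\kappa^a$ | $\kappa$ |
| $1,\ 2,\ \kappa$ | $\kappa$ | $\kappa$ |

With exact line searches, each of these problems is solved in at most three steps. Under (0.1), the conjugacy condition keeps a guarantee independent of $\kappa$ only for two distinct eigenvalues. Below $\sigma_*$, it still accelerates the method when one small eigenvalue is separated from a tight cluster. A single large eigenvalue above two small ones already gives the order of steepest descent, for every fixed tolerance.

The lower bounds exhibit a stretch of slow iterations, which may begin after the error has become small. They show that the guarantee per halving cannot be improved. We have not shown that the stretch in Theorem 2 can be repeated often enough to determine the asymptotic rate of an infinite run. At $\sigma=\sigma_*$ we have only the bounds of Lemma 1 and Theorem 2. The safeguarded algorithm of [1] also remains to be analysed in this way.
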